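# Nondegeneracy of General Neural Network Architectures Beyond Almost Every Parameter

Claude

*Autonomous unpublished manuscript*

## Abstract

Convergence proofs for gradient descent (GD) on analytic neural networks use the fact that the parameter Jacobian has full rank outside a set of measure zero. This set contains every stationary point of positive loss, yet the proofs do not say where it lies. In this paper, we locate it. We consider an arbitrary trainable analytic backbone followed by a residual GELU block of dimension $d$ and width $m>2Nd$, where $N$ is the number of samples. For almost every input dataset, we prove a statement about all parameters simultaneously. The Jacobian can lose rank only if two preactivations of the block agree up to sign, its weight vectors are not in general position, or the Jacobian with respect to the inputs loses rank. When the wide block is the first layer, we further confine the degenerate parameters to a data-independent set on which neurons collapse. For scalar outputs, $N-d-1$ distinct active neurons guarantee full rank, and this number is optimal up to a factor of about two. The results hold for all labels at once, and a GD trajectory with sufficient descent converges linearly to zero loss unless it approaches one of these explicit sets or diverges. The main tool is a transcendence property of the Gaussian distribution function, of Ax–Schanuel type.

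## 1 Introduction

The rank of the parameter Jacobian governs much of what is known about neural network training. Where the Jacobian has full row rank, the square loss satisfies a Polyak–Łojasiewicz (PL) inequality and every stationary point interpolates the data (Liu et al., 2022). Where it does not, GD may slow down or stop.

Wang (2026) builds a convergence theory for general analytic architectures on this observation. A basic example is a residual network whose last block is a GELU feedforward block of width $m>Nd$. For almost every dataset, the Jacobian has full rank outside a measure-zero set of parameters, and almost every GD trajectory avoids that set at every finite time. Stationary points outside the set are global minimizers.

As Wang points out, a trajectory can still approach the exceptional set. Moreover, every stationary point of positive loss belongs to it, so its measure says little about how training fails. The set is defined by minors of the Jacobian, which are transcendental functions of the weights and the data. This suggests a question:

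> *Once a generic dataset is fixed, which parameters are exceptional? Can rank be lost at an ordinary-looking parameter, or only through a visible coincidence?*

The difficulty is the order of quantifiers. Discarding a null set of datasets for each parameter discards uncountably many null sets. Dimension counting repairs this when samples outnumber parameters (Sontag, 2002), but here there are more parameters than data coordinates. Our approach is to show that a degenerate parameter which persists over an open set of datasets must satisfy more independent conditions than it has degrees of freedom. Our main contributions are the following:

- For an arbitrary trainable analytic backbone and any output dimension, we give explicit conditions under which **every** parameter is nondegenerate, at a width of the same order $Nd$ as in the generic theory (Theorem 1). They yield an explicit PL-type inequality (Corollary 1).
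- When the wide block comes first, we show that degeneracy forces neurons to collapse, with a threshold independent of the width, the data and the labels (Theorem 2).
- We show that the scalar threshold is optimal up to a factor of about two (Proposition 2). The collapse theorem fails without the residual connection or without generic inputs (Section 5.3).
- We derive consequences for all stationary points and for GD from every initialization (Corollaries 2 and 3).

## 2 Related Work

**Rank of the Jacobian.** Full rank outside an unspecified null set appears in Soudry and Carmon (2016), Nguyen and Hein (2017), Madden and Thrampoulidis (2023) and Wang (2026). Nguyen et al. (2021) give quantitative bounds at random initialization. The closest work on describing the exceptional set is Xie et al. (2016). For two-layer ReLU networks with inputs uniform on a sphere of large dimension, they bound the smallest singular value when the weights have small geometric discrepancy. Their bound is quantitative, and their condition covers most weights. Our bounds are qualitative, but they cover deep networks in every dimension and exclude only exact coincidences.

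**Structure of Stationary Points.** Duplicating neurons preserves stationarity (Fukumizu and Amari, 2000; Y. Zhang et al., 2021), and suboptimal local minima exist at every width (Ding et al., 2022). Some exceptional set is therefore unavoidable. L. Zhang et al. (2024) stratify critical points by their number of distinct neurons and ask which strata are generically empty. Theorem 2 and Proposition 2 address this question for residual GELU blocks. For ReLU, the number of distinct neurons has been bounded for regularized minimizers (Del Grande et al., 2026) and for critical points with positive output weights in a planar teacher–student model (Zimmermann et al., 2026). Our results concern the Jacobian itself and involve no regularizer or teacher.

**Functional Transcendence.** Proposition 1 belongs to the family of theorems initiated by Ax (1971); see Blázquez-Sanz et al. (2021) for a general theory. Its proof combines Ax's differential forms with the classical argument that the Gaussian integral is not elementary (Rosenlicht, 1972). The formulation through derivations follows Kirby (2010). We claim no novelty for these techniques and include a proof for completeness.

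## 3 Preliminary

We write $\mathbf 1$ for the all-ones vector, $\odot$ for the entrywise product, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. Scalar functions act entrywise. For a matrix $U$ with rows $u_i$, the matrix $\tilde U=[U,\mathbf 1]$ has rows $\tilde u_i=(u_i,1)$. A null set is a set of Lebesgue measure zero.

### 3.1 The GELU Activation

Let $\phi$ and $\Phi$ be the standard Gaussian density and distribution function. GELU is $\sigma(t)=t\Phi(t)$. Its even part $\psi(t)=\sigma(t)-t/2$ satisfies
$$
\psi'=\Phi-\tfrac12+t\phi,\qquad \psi''=(2-t^2)\phi,\qquad t\psi'-\psi=t^2\phi .
$$

### 3.2 Derivations

Let $O\subset\mathbb R^n$ be an open ball with coordinates $X$, and let $K$ be the field of fractions of real-analytic functions on $O$. A *derivation* is an $\mathbb R$-linear map $D:K\to K$ satisfying the product rule. The symbol $\partial$ always denotes one of the $n$ partial derivatives. A general derivation need not obey the chain rule for $\Phi$, and the next proposition shows that the errors can be prescribed independently.

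**Proposition 1.** *Let $\zeta_1,\dots,\zeta_k$ be nonconstant analytic functions on $O$ with $\zeta_a\ne\pm\zeta_b$ for $a\neq b$. For any $\gamma\in K^k$, there is a derivation $D$ such that, for all $a$,*
$$
DX=0,\qquad D\phi(\zeta_a)=\phi'(\zeta_a)D\zeta_a,\qquad D\Phi(\zeta_a)=\phi(\zeta_a)D\zeta_a+\gamma_a .
$$

The proof is in Appendix A.

## 4 Nondegeneracy Theory

### 4.1 Training Setup

All training inputs are collected in $X\in\mathbb R^n$. A backbone with parameters $\vartheta$ produces hidden states $U=U(\vartheta,X)\in\mathbb R^{N\times d}$. The output $F\in\mathbb R^{N\times q}$ has rows
$$
f_i=V\Big(u_i+\sum_{j=1}^m a_j\,\sigma(w_j^\top u_i+b_j)+c\Big),\qquad V\in\mathbb R^{q\times d}. \tag{1}
$$
All parameters $\theta=(\vartheta,V,c,(a_j,w_j,b_j)_j)$ are trainable. We write
$$
v_j=(w_j,b_j),\qquad z_j=\tilde Uv_j=(z_{ij})_{i\le N},\qquad \alpha_j=Va_j .
$$
For labels $Y$, the loss is $\mathcal L=\frac1{2N}\|F-Y\|_F^2$. Following Wang (2026), let
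$$
\mu_{\rm low}(\theta,X)=\lambda_{\min}\big(\nabla_\theta F\,\nabla_\theta F^\top\big),\qquad\text{so that}\qquad \|\nabla_\theta\mathcal L\|^2\ge\frac{2\mu_{\rm low}}N\,\mathcal L .
$$
We call $\theta$ *degenerate* if $\mu_{\rm low}=0$.

### 4.2 Model Assumptions

**Assumption 1 (Real-Analyticity).** The backbone $U(\vartheta,X)$ is jointly real-analytic.

This is our only assumption on the backbone. The theorems use the following two properties of a parameter.

**Definition 1 (Regular Family).** A set $S$ of neurons is *regular* if

1. the numbers $|z_{ij}|$, for $i\le N$ and $j\in S$, are pairwise distinct;
2. any $d$ of the vectors $w_j$, $j\in S$, are linearly independent;
3. any $q$ of the vectors $\alpha_j$, $j\in S$, are linearly independent.

**Definition 2 (Effective Width).** The *effective width* is
$$
m_{\rm eff}(\theta)=\min_{\xi\in\mathbb R^q\setminus\{0\}}\#\big\{\{v_j,-v_j\}:\ w_j\ne0,\ \xi^\top\alpha_j\ne0\big\}.
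$$

For $q=1$, this counts the distinct neurons, up to sign, with nonzero incoming and outgoing weights. It does not depend on the data.

### 4.3 Examples of the Model Family

The residual networks
$$
u_{0,i}=x_i,\qquad u_{\ell+1,i}=u_{\ell,i}+\varphi_\ell(\theta_\ell;u_{\ell,i}),\qquad f_i=\theta_Lu_{L,i} \tag{2}
$$
have the form (1) when the blocks are analytic and $\varphi_{L-1}$ is a biased two-layer GELU block. Here $q=d$ and $V=\theta_L$. This is the basic example of Wang (2026).

The backbone may also couple its rows. It can contain attention, layer normalization and batch normalization, in which case $N$ counts tokens. Only the wide block itself must be unnormalized.

### 4.4 Main Theorems

**Theorem 1 (General Architectures).** *Under Assumption 1, the following holds for almost every $X$. For every width $m$ and every $\theta$ that has a regular family of more than $(d+q)N$ neurons,*
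$$
\operatorname{range}\nabla_XF\ \subseteq\ \operatorname{range}\nabla_\theta F .
$$
*In particular, $\mu_{\rm low}(\theta,X)>0$ whenever $\nabla_XF$ has full row rank.*

Thus any first-order change of the outputs that can be produced by moving the inputs can also be produced by moving the weights. Neurons outside the regular family are unrestricted. By the chain rule, the inclusion survives composition with further differentiable layers, so the wide block and its linear map $V$ may sit anywhere in the network.

Without a backbone, no condition on $\nabla_XF$ is needed, and the exceptional set can be described without reference to the data.

**Theorem 2 (Collapse).** *Let $U=X\in\mathbb R^{N\times d}$. For almost every $X$, every width $m$ and every $\theta$, each of the following implies $\mu_{\rm low}(\theta,X)>0$:*

1. *$q=1$ and $m_{\rm eff}(\theta)\ge\max\{N-d-1,1\}$;*
2. *$m_{\rm eff}(\theta)>(2qN^3)^{d+2}$;*
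3. *$\theta$ has a regular family of more than $qN$ neurons.*

For $q=d$, the third condition has exactly the width $m>Nd$ of the generic theory. Theorem 2 also applies after a frozen backbone under which preimages of null sets are null.

The proofs share one idea. If degeneracy occurs on a non-null set of datasets, a degenerate parameter and a null vector of its Jacobian can be chosen analytically in $X$. We apply the derivations of Proposition 1 to the null-vector equations. The motion of each neuron's own weights cancels, so the prescribed errors must be absorbed by the null vector and the hidden states. These have fewer than $(d+q)N$ degrees of freedom. Hence most neurons have preactivations that are constant in $X$ or coincide with others, and the remaining work analyzes these two cases. Detailed proofs are in Appendices B–D.

## 5 Interpretation of the Results

### 5.1 An Explicit PL-Type Inequality

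Consider the network (2) with $m>2Nd$. For a set $T$ of $d$ neurons, let $W_T$ and $A_T$ be the matrices with columns $w_j$ and $a_j$, $j\in T$. Define
$$
\Delta(\theta)=\det\theta_L\ \prod_{i,\ell}\det\big(I+\nabla_u\varphi_\ell(\theta_\ell;u_{\ell,i})\big)\prod_{|T|=d}\det W_T\det A_T\prod_{(i,j)\ne(i',j')}\big(z_{ij}^2-z_{i'j'}^2\big).
$$

**Corollary 1.** *For almost every $X$, every degenerate parameter satisfies $\Delta(\theta)=0$. For every compact parameter set, there are $C,p>0$ such that on this set, for all labels,*
$$
\|\nabla_\theta\mathcal L\|^2\ge C\,|\Delta(\theta)|^p\,\mathcal L .
$$

The function $\Delta$ is analytic. It is not identically zero if the inputs are distinct and the earlier blocks can be set to zero: take the last block generic, with small output weights. The proof of Corollary 1 is in Appendix E.

### 5.2 Sharpness of the Threshold

**Proposition 2.** *Let $U=X$, $q=1$, $k\ge1$ and $N\ge2k+d+4$. For every $X$ in a nonempty open set, there is a degenerate $\theta$ with $m_{\rm eff}(\theta)=k$.*

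Therefore, when $N\ge d+6$, the largest effective width at which degeneracy occurs on a non-null set of datasets lies between $\lfloor(N-d-4)/2\rfloor$ and $N-d-2$. The proof is in Appendix E.

### 5.3 The Roles of the Residual Connection and of Generic Inputs

Let $q=1$ and $d\ge2$. In each of the following cases, Theorem 2 fails at every effective width.

**No residual connection.** Remove the term $u_i$ from (1), and let $t_*$ be the minimizer of GELU. For any $x_1\neq x_2$, infinitely many neurons satisfy $z_{1j}=z_{2j}=t_*$. In a network built from them, the first two rows of the Jacobian are equal.

**Symmetric inputs.** Let the inputs be $\pm x_1,\dots,\pm x_{N/2}$ with $N/2>d$, and choose $\rho\ne0$ with $\sum_i\rho_ix_i=0$. The function $w\mapsto\sum_i\rho_i\psi'(w^\top x_i)$ is odd, so it vanishes somewhere on every sphere centered at the origin. For any network whose neurons are such zeros with $b_j=0$, the vector $(\rho,-\rho)$ is a null vector by Lemma 2 below.

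## 6 Implications for Training

### 6.1 Stationary Points

**Corollary 2.** *For almost every $X$, for all labels and all widths, every stationary point $\theta$ with positive loss has the following properties.*

1. *If $\theta$ has a regular family of more than $(d+q)N$ neurons, then $\nabla_X\mathcal L=0$.*
2. *If $U=X$, then $m_{\rm eff}(\theta)\le(2qN^3)^{d+2}$. If also $q=1$, then $m_{\rm eff}(\theta)\le\max\{N-d-2,0\}$.*

Both statements follow because $F-Y$ is a nonzero vector orthogonal to $\operatorname{range}\nabla_\theta F$. The same argument applies to any differentiable loss whose gradient in $F$ is nonzero. The second statement is a converse to neuron duplication: however wide the block is, a stationary point of positive loss has a bounded effective width.

### 6.2 Gradient Descent

Consider $\theta^{k+1}=\theta^k-\eta\nabla\mathcal L(\theta^k)$, and suppose that for some $\delta>0$,
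$$
\mathcal L(\theta^{k+1})\le\mathcal L(\theta^k)-\tfrac{\delta\eta}2\|\nabla\mathcal L(\theta^k)\|^2\qquad\text{for all }k. \tag{3}
$$
This holds if $\eta\le(2-\delta)/\mathsf L$, where $\mathsf L$ bounds the Hessian along the trajectory segments.

**Corollary 3.** *For almost every $X$, for all labels and every initialization, the following holds under (3). If some accumulation point of the iterates is certified to have $\mu_{\rm low}>0$ by Theorem 1 or 2, then the iterates converge to it and the loss tends to zero geometrically.*

For the network (2) with $m>2Nd$, a bounded trajectory therefore converges linearly to zero loss unless $\Delta(\theta^k)\to0$. For $U=X$, $q=1$ and $N\geq d+2$, it does so unless every accumulation point has at most $N-d-2$ distinct active neurons. No initialization is excluded, so zero biases are allowed. The proof is in Appendix E.

## 7 Discussions

We have replaced the unspecified null set of the generic theory by explicit conditions that hold for all parameters of a network simultaneously. The results describe where GD can stall. They do not show that GD stays away from these sets, and the constants in Corollary 1 are not explicit.

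Several questions remain open. The bound in Theorem 2(2) is polynomial in $N$ only for fixed $d$, and we do not know whether $O(qN)$ suffices. We have not shown that the width in Theorem 1 is optimal. Finally, the proofs use the exact GELU function and an unnormalized wide block. Activations such as tanh and SiLU satisfy addition formulas, so Proposition 1 has no direct analogue for them.

---

# Appendix

## A Proof of Proposition 1

Let $\Omega$ be the $K$-vector space of Kähler differentials of $K$ over $\mathbb R$. We use the following standard facts.

- Derivations correspond to $K$-linear functionals on $\Omega$.
- Elements of $K$ are algebraically independent over $\mathbb R$ if and only if their differentials are linearly independent. Nonconstant elements are transcendental.
- If $y$ is algebraic over $\mathbb R(t)$ with $t$ nonconstant, then $\mathrm dy=y'\mathrm dt$. The derivative $y\mapsto y'$ commutes with the normalized trace of a finite extension of $\mathbb R(t)$.
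- The space $\Omega$ carries an exterior derivative and the Lie derivatives $\mathrm{Lie}_\partial(f\,\mathrm dg)=(\partial f)\,\mathrm dg+f\,\mathrm d(\partial g)$.

**Step 1: If $\mathrm du/u=\mathrm dv$, then $u$ and $v$ are constant.** If $u$ is nonconstant, then $v$ is algebraic over $\mathbb R(u)$ and $v'=1/u$. Its normalized trace is a rational function with derivative $1/u$, which is impossible. So $u$ is constant. Then $\mathrm dv=0$, and $v$ is constant.

**Step 2: Invariant forms.** Write $\phi_a=\phi(\zeta_a)$ and $\Phi_a=\Phi(\zeta_a)$, and set
$$
\omega_a=\frac{\mathrm d\phi_a}{\phi_a}+\zeta_a\,\mathrm d\zeta_a,\qquad \xi_a=\mathrm d\Phi_a-\phi_a\,\mathrm d\zeta_a-\Phi_a\omega_a .
$$
These forms vanish on every $\partial$. Direct computation gives $\mathrm{Lie}_\partial\omega_a=0$ and $\mathrm{Lie}_\partial(\mathrm d\Phi_a-\phi_a\mathrm d\zeta_a)=(\partial\Phi_a)\omega_a$. Hence $\mathrm{Lie}_\partial\xi_a=0$. Also,
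$$
\mathrm d\omega_a=0,\qquad \mathrm d\xi_a=\omega_a\wedge\xi_a .
$$
Let $E_0$ be the real span of the $\omega_a$, and let $E$ be the real span of the $\omega_a$ and $\xi_a$.

Elements of $E$ that are independent over $\mathbb R$ are independent over $K$. To see this, take a shortest $K$-linear relation with one coefficient equal to $1$. Applying $\mathrm{Lie}_\partial$ gives a shorter relation, so every $\partial$ kills every coefficient. The coefficients are therefore real.

**Step 3: The $\xi_a$ are independent modulo the $K$-span of the $\omega_a$.** Otherwise, Step 2 gives a nontrivial real relation $\sum c_a\xi_a\in E_0$. Choose one with minimal support, and discard the other indices. Its exterior derivative is $\sum c_a\omega_a\wedge\xi_a=0$.

By Step 2, any real functional $\lambda$ on $E$ extends to a $K$-linear functional on $\Omega$. Contracting with it gives
$$
\sum c_a\lambda(\omega_a)\xi_a=\sum c_a\lambda(\xi_a)\omega_a .
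$$
By minimality, $\lambda(\omega_a)$ does not depend on $a$. Since $\lambda$ is arbitrary, all $\omega_a$ equal one form $\omega$, which is nonzero by Step 1. Choosing $\lambda(\omega)=1$ gives $\sum c_a\xi_a=c_0\omega$ with $c_0\in\mathbb R$.

Put $t=\zeta_1$. Step 1 applied to $\phi_a/\phi_1$ gives $\phi_a=\kappa_a\phi_1$ and $\zeta_a^2=t^2+s_a$, with real $\kappa_a$ and $s_a$. For $a>1$ we have $s_a\ne0$, because $\zeta_a\neq\pm\zeta_1$. Define
$$
y=\frac{c_0+\sum c_a\Phi_a}{\phi_1},\qquad g=\sum c_a\kappa_a\zeta_a .
$$
The relation becomes $\mathrm dy-ty\,\mathrm dt=\mathrm dg$. Since $g$ is algebraic over $\mathbb R(t)$, so is $y$, and $y'-ty=g'$.

For $a>1$, the element $\zeta_a$ has trace zero, because $t^2+s_a$ is not a square in $\mathbb R(t)$. Taking normalized traces yields a rational function $y_0$ with
$$
y_0'-ty_0=c_1\ne0 .
$$
A complex pole of $y_0$ would give a pole on the left side. A nonzero polynomial would give a left side of positive degree. Both are impossible, and so is $y_0=0$.

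**Step 4: Conclusion.** Evaluating on the partial derivatives shows that the $\xi_a$ remain independent modulo the span of the $\omega_a$ and the $\mathrm dX_l$. Hence some functional kills all $\omega_a$ and $\mathrm dX_l$ and sends each $\xi_a$ to $\gamma_a$. This is the required derivation. ∎

## B Supplementary Lemmas

**Lemma 1 (Analytic Selection).** *Let $Z$ be the common zero set of finitely many analytic functions on an open subset of $\mathbb R^n\times\mathbb R^p$. If its projection to $\mathbb R^n$ is not null, then $Z$ contains the graph of an analytic map on an open ball $O$.*

*Proof.* The set $Z$ is a countable union of analytic submanifolds (Bierstone and Milman, 1988, Section 2). One of them has a non-null projection. By Sard's theorem, the projection is a submersion at some point of it. The analytic implicit function theorem gives a local section. ∎

A *null vector* is a matrix $R\in\mathbb R^{N\times q}$ orthogonal to $\operatorname{range}\nabla_\theta F$. We write
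$$
r_j=R\alpha_j,\qquad G=RV+\sum_{j=1}^m\big(r_j\odot\sigma'(z_j)\big)w_j^\top ,
$$
so that $G$ is the gradient of $\langle R,F\rangle$ with respect to $U$.

**Lemma 2 (Null Vectors).** *If $V$ has rank $q$, then $R$ is a null vector if and only if $G\perp\operatorname{range}\nabla_\vartheta U$ and, for all $j$,*
$$
\tilde U^\top R=0,\qquad R^\top\psi(z_j)=0,\qquad \tilde U^\top\big(r_j\odot\psi'(z_j)\big)=0. \tag{4}
$$
*In that case $\tilde U^\top G=0$.*

*Proof.* Differentiating $\langle R,F\rangle$ in $c$ and $a_j$ gives $R^\top\mathbf 1=0$ and $R^\top\sigma(z_j)=0$. Given these, differentiating in $V$ gives $R^\top U=0$. Differentiating in $v_j$ gives $\tilde U^\top(r_j\odot\sigma'(z_j))=0$, and differentiating in $\vartheta$ gives the condition on $G$. Since $\tilde U^\top R=0$, we may replace $\sigma$ by $\psi$. Each step is reversible, and the last claim follows from the formula for $G$. ∎

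Now suppose that $U$, $R\ne0$ and finitely many pairs $(v_j,\alpha_j)$ are analytic functions of $X\in O$ satisfying (4). All linear algebra below is over $K$.

Group the nonconstant entries $z_{ij}$ into *classes* of entries equal up to sign. In a class $C$, write $z_{ij}=\varepsilon_{ij}\zeta_C$ with $\varepsilon_{ij}=\pm1$. Call a derivation *admissible* if $DX=0$ and it obeys the chain rule for every $\phi(z_{ij})$. Its *defects* are
$$
\beta_{ij}=D\Phi(z_{ij})-\phi(z_{ij})Dz_{ij}.
$$
The defects vanish at constant entries and have the form $\varepsilon_{ij}\gamma_C$ on each class. By Proposition 1, the $\gamma_C\in K$ can be chosen arbitrarily. Admissible derivations form a $K$-vector space and satisfy
$$
D\psi(z_j)=\psi'(z_j)\odot Dz_j+z_j\odot\beta_j,\qquad D\psi'(z_j)=\psi''(z_j)\odot Dz_j+\beta_j. \tag{5}
$$
For each neuron, define a vector indexed by the classes:
$$
\nu_j(C)=\sum_{i:\,(i,j)\in C}r_{ij}.
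$$

**Lemma 3 (Rank Bound).** *Let $s=\operatorname{rank}\tilde U$. The vectors $\nu_j$ span a space of dimension at most $(d+q)(N-s)$. If $U=X$, then $N\ge d+2$ and the dimension is at most $q(N-d-2)$.*

*Proof.* Apply an admissible $D$ to $R^\top\psi(z_j)=0$ and multiply by $\alpha_j^\top$. We have $Dz_j=(DU)w_j+\tilde UDv_j$, and the term containing $Dv_j$ vanishes by (4). Thus (5) gives
$$
\sum_C\nu_j(C)\zeta_C\gamma_C=-\alpha_j^\top(DR)^\top\psi(z_j)-\big(r_j\odot\psi'(z_j)\big)^\top(DU)w_j. \tag{6}
$$
Since the $\gamma_C$ are arbitrary and $\zeta_C\ne0$, the dimension in question is the rank of the linear map sending $D$ to the list of right sides.

Require the columns of $DU$ to lie in the column space of $\tilde U$. This imposes at most $d(N-s)$ linear conditions on $D$. Under these conditions, the last term of (6) vanishes and $\tilde U^\top DR=-(D\tilde U)^\top R=0$. Hence $DR$ lies in a space of dimension $q(N-s)$, which proves the first bound.

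If $U=X$, then $\tilde X^\top R=0$ forces $N\ge d+2$. Now $DU=0$, so the columns of $DR$ lie in $\ker\tilde X^\top$, which has dimension $N-d-1$. By (4), the right side of (6) depends on these columns only modulo the nonzero column space of $R$. This proves the second bound. ∎

For $U=X$, we also use the following fact. If $A\in\mathbb R^{u\times N}$ has rank $u$ and $E$ is a real matrix with $u$ rows, then over $K$,
$$
\operatorname{rank}[AX,E]=\min\{u,\ d+\operatorname{rank}E\}. \tag{7}
$$
This holds because the entries of $AX$ are algebraically independent.

## C Proof of Theorem 1

There are countably many choices of $m$ and $S$, so we fix them. Regularity implies $\operatorname{rank}V=q$, and hence $q\le d$.

Suppose that for a non-null set of $X$ there are a parameter with regular family $S$ and a null vector $R$ that is not orthogonal to $\operatorname{range}\nabla_XF$. Regularity and non-orthogonality are open conditions. By Lemma 1, we may choose $\theta$ and $R$ analytically on a ball $O$.

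We apply Lemma 3 to the neurons in $S$. Since $R\ne0$ and $R^\top\mathbf 1=0$, we have $N\ge2$. The rows of $U$ are distinct by regularity, so $s\ge2$.

**Step 1: Many neurons have constant preactivations.** By regularity, every class consists of one entry. The nonzero $\nu_j$ therefore have disjoint supports, and there are at most $(d+q)(N-s)$ of them.

Call $j\in S$ *rigid* if $\nu_j=0$. For a rigid neuron, $z_{ij}$ is constant whenever $r_{ij}\ne0$. The number of rigid neurons is at least
$$
(d+q)s+1\ \ge\ (s+1)(q-1)+d,
$$
where we used $s\ge2$ and $q\le d$.

**Step 2: Affine dependencies among the hidden states persist.** Let $I$ be the set of nonzero rows of $R$. For each $i\in I$, regularity shows that $r_{ij}=0$ for at most $q-1$ neurons $j\in S$.

Let $\sum_{i\in I}\lambda_i\tilde u_i=0$ be a dependency with minimal support. Its support has at most $s+1$ elements. By Step 1, some $d$ rigid neurons have $r_{ij}\ne0$ throughout this support. For each of them,
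$$
0=\sum_i\lambda_i\,\partial z_{ij}=w_j^\top\sum_i\lambda_i\,\partial u_i .
$$
These $d$ vectors $w_j$ are independent, so $\sum_i\lambda_i\,\partial u_i=0$. Dependencies with minimal support span all dependencies. The conclusion therefore holds for every dependency supported on $I$.

**Step 3: Contradiction.** The rows of $G$ outside $I$ vanish, and $\tilde U^\top G=0$. Each column of $G$ is thus a dependency supported on $I$, and Step 2 gives $\langle G,\partial U\rangle=0$.

For $\partial=\partial/\partial X_l$, the chain rule reads $\partial U=\nabla_{X_l}U+\nabla_\vartheta U\,\partial\vartheta$. The second term is orthogonal to $G$ by Lemma 2. Hence
$$
\langle R,\nabla_{X_l}F\rangle=\langle G,\nabla_{X_l}U\rangle=0\qquad\text{for every }l,
$$
contrary to the choice of $R$. ∎

## D Proof of Theorem 2

Each hypothesis implies $\operatorname{rank}V=q$. In each case, we assume failure on a non-null set of $X$. Lemmas 1 and 2 then give an analytic solution of (4) with $U=X$ and $R\neq0$.

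### D.1 Regular Families: Part 3

At most $q-1$ neurons of the family have $r_j=0$. By Lemma 3, at most $q(N-d-2)$ have $\nu_j\ne0$. So some neuron has $r_j\neq0$ and constant entries on the support of $r_j$. This support has at least $d+2$ elements, because $\tilde X^\top r_j=0$.

Applying (7) to these rows, with $E$ consisting of $\mathbf 1$ and the vector of constants, gives $w_j=0$. Then all entries of $z_j$ are equal, which contradicts regularity. ∎

### D.2 Vector Outputs: Part 2

Taking $\xi$ to be a nonzero row of $R$ in Definition 2, we may assume that more than $(2qN^3)^{d+2}$ neurons have $r_j\ne0$ and $w_j\ne0$ and are distinct up to sign. Let $\mathcal A$ be the union of the supports of their vectors $\nu_j$. Each support has at most $N$ classes, so Lemma 3 gives $|\mathcal A|\le qN(N-3)$.

Fix $j$. A row $i$ with $r_{ij}\neq0$ has type 1 if $z_{ij}$ is constant, type 2 if its class is in $\mathcal A$, and type 3 otherwise. Group the rows of type 3 by class. The entries of $r_j$ sum to zero on each group.

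Form a real matrix $A$ with the following rows:

- $e_i^\top$, for each $i$ of type 1 or 2;
- $e_i^\top-\varepsilon e_{i'}^\top$, for each $i$ of type 3 other than the first member $i'$ of its group, where $z_{ij}=\varepsilon z_{i'j}$.

Let $A^+$ be the same matrix with every $\varepsilon$ replaced by $1$. Both matrices have full row rank, say $u$.

The vector $r_j$ lies in the row space of $A^+$ and satisfies $r_j^\top\tilde X=0$. By (7), $u\ge d+1$. If a row of type 1 or 2 exists, then $A^+\mathbf 1\neq0$ and $u\ge d+2$.

Suppose there is no row of type 2. Then $Az_j=e$ is a real vector, and $e=0$ if there is also no row of type 1. In either case $u\ge d+\operatorname{rank}[A\mathbf 1,e]$. By (7), the equation $AXw_j+b_jA\mathbf 1-e=0$ forces $w_j=0$, a contradiction. So a row of type 2 exists, and $u\ge d+2$.

Choose $d+2$ rows of $A$, including one of type 2. Record these rows, their types, and the function $z_{ij}$ for each chosen row of type 2. Each recorded row has at most
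$$
N\big(1+2|\mathcal A|+2(N-1)\big)\le2qN^3
$$
possibilities.

If neurons $j$ and $l$ have the same record, the chosen rows send $z_j-z_l$ to a real vector. By (7), $w_j=w_l$. The row of type 2 then gives $b_j=b_l$. So the record determines the neuron, and there are at most $(2qN^3)^{d+2}$ neurons, a contradiction. ∎

### D.3 Scalar Outputs: Part 1

Write $R=r$. For almost every $X$, a nonzero $r$ with $\tilde X^\top r=0$ has at least $d+2$ nonzero entries. There are finitely many possible supports, so we may discard the samples where $r$ vanishes.

It therefore suffices to rule out an analytic solution of
$$
\tilde X^\top r=0,\qquad r^\top\psi(z_j)=0,\qquad \tilde X^\top\big(r\odot\psi'(z_j)\big)=0\qquad(j\le k) \tag{8}
$$
with $k=N-d-1\ge1$, all $r_i\neq0$, $r_1=1$, all $w_j\ne0$, and $v_j\ne\pm v_l$ for $j\neq l$. We take $\alpha_j=1$ in Lemma 3.

Changing the sign of $v_j$ preserves (8), so we may assume $w_j\ne-w_l$ in $K^d$ for all $j,l$. After shrinking $O$ and relabeling, we may also assume $\|w_1\|\le\dots\le\|w_k\|$ on $O$.

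**Step 1: A first deficient column.** Call a class *new at $j$* if it meets column $j$ and no earlier column. Let $B_j\subseteq K^N$ be spanned by the signed indicators $(\varepsilon_{ij}1_{(i,j)\in C})_i$ of these classes, and let $n_j=\dim B_j$. Define
$$
T_j:B_j\to K^{d+1},\qquad T_j\beta=\tilde X^\top(r\odot\beta).
$$
On the signed indicator of $C$, the functional $v_j^\top T_j$ takes the value $\zeta_C\nu_j(C)$.

If every $T_j$ is onto, each $\nu_j$ is nonzero on a class where all earlier $\nu_l$ vanish. The $k$ vectors $\nu_j$ are then independent, contradicting Lemma 3. From now on, let $j$ be the first index with $\tau:=\operatorname{rank}T_j\le d$.

Let $\mathcal E$ be the space of tuples $(Dr,Dv_1,\dots,Dv_j)$ with $D$ admissible. By (5) and (8),
$$
\tilde X^\top(r\odot\beta_l)=-\tilde X^\top\big(Dr\odot\psi'(z_l)+r\odot\psi''(z_l)\odot\tilde XDv_l\big).
$$
As functions of $\gamma$, the left sides for $l\le j$ form a block triangular map with diagonal blocks $T_l$. The right sides depend only on the tuple in $\mathcal E$. Therefore
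$$
\dim\mathcal E\ge(j-1)(d+1)+\tau. \tag{9}
$$

**Step 2: Constraints on the weights.** In column $j$, designate the first row of each new class. Each of the other $N-n_j$ rows satisfies an identity
$$
z_{ij}-\varepsilon_i\,z_{\pi(i),p(i)}=\text{constant}. \tag{10}
$$
For a constant entry, $\varepsilon_i=0$. Otherwise $\varepsilon_i=\pm1$, the constant is zero, and either $p(i)<j$, or $p(i)=j$ and $\pi(i)<i$. Thus $(Dv_1,\dots,Dv_j)$ lies in the common kernel $\mathcal E_v$ of the forms
$$
L_i(y_1,\dots,y_j)=y_j^\top\tilde x_i-\varepsilon_i\,y_{p(i)}^\top\tilde x_{\pi(i)} .
$$
We claim that these forms are independent, so that
$$
\dim\mathcal E_v=j(d+1)-N+n_j. \tag{11}
$$

Suppose $\sum\lambda_iL_i=0$, with nonempty support $I$. Differentiate (10) in the coordinates of $x_l$, multiply by $\lambda_i$, and sum. The derivatives of the weights cancel, leaving
$$
\lambda_lw_j=\sum_{i\in I:\ \varepsilon_i\ne0,\ \pi(i)=l}\varepsilon_i\lambda_iw_{p(i)} .
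$$
Every $l\in I$ therefore has a preimage in $I$. So $\pi$ permutes $I$, all $\varepsilon_i$ with $i\in I$ are nonzero, and $\lambda_{\pi(i)}w_j=\varepsilon_i\lambda_iw_{p(i)}$.

The ordering of the norms gives $|\lambda_{\pi(i)}|\le|\lambda_i|$ on a dense subset of $O$. Equality must hold around each cycle. Our sign convention then gives
$$
w_{p(i)}=w_j,\qquad\lambda_{\pi(i)}=\varepsilon_i\lambda_i\qquad(i\in I).
$$
A fixed point of $\pi$ would give $v_{p(i)}=v_j$ with $p(i)<j$, so there is none. Each cycle contains a row with $p(i)<j$, since $\pi$ cannot decrease all the way around. Let $g$ be the number of cycles, let $P=\{p(i):i\in I,\ p(i)<j\}$, and let $\ell=|P|\ge1$.

We count transcendence degrees twice. First, the coefficient of $y_p$ in the relation gives
$$
\sum_{i\in I:\,p(i)=p}\lambda_{\pi(i)}x_{\pi(i)}=0\qquad(p\in P).
$$
These equations involve disjoint sets of points. They express $\ell$ points through the remaining points and $g-1$ ratios of the $\lambda_i$. Since the coordinates of $X$ are algebraically independent, $\ell d\le g-1$.

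Second, the identities (10) for $i\in I$ read
$$
w_j^\top\big(x_i-\varepsilon_ix_{\pi(i)}\big)=\varepsilon_ib_{p(i)}-b_j. \tag{12}
$$
Omit any one equation from each cycle, and let $\kappa\le\ell+1$ be the dimension of the real span of the remaining right sides. Divide by a nonzero coordinate of $w_j$. The equations then express $|I|-g$ coordinates of $X$ through the other coordinates and $d-1+\kappa$ further elements of $K$. Consequently,
$$
g\le|I|-g\le d-1+\kappa\le d+\ell\le\ell d+1\le g .
$$
Equality holds throughout. So every cycle has length two, and $\kappa=\ell+1$ for every choice of omitted equations. In particular, $b_j$ and the $b_p$, $p\in P$, are linearly independent over $\mathbb R$.

In a cycle $\{i,i'\}$ we have $\varepsilon_i=\varepsilon_{i'}$. If this sign is $+1$, adding the two equations (12) gives $b_{p(i)}+b_{p(i')}=2b_j$, which contradicts that independence. So all signs are $-1$. Keeping an equation with $p(i)<j$ in each cycle leaves only the right sides $-(b_p+b_j)$, and hence $\kappa\le\ell$. This contradiction proves (11).

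**Step 3: Constraints on the null vector.** Choose $y\ne0$ with $y^\top T_j=0$. For $\beta\in\ker T_j$, apply any derivation $D$ to $y^\top\tilde X^\top(r\odot\beta)=0$. The term containing $Dy$ vanishes because $T_j\beta=0$. The term containing $D\beta$ vanishes because $B_j$ has a real basis, so $D\beta\in B_j$. Hence
$$
(Dr)^\top(\beta\odot\tilde Xy)+\sum_ir_i\beta_i\,y^\top D\tilde x_i=0. \tag{13}
$$
For admissible $D$, the vector $Dr$ therefore lies in
$$
\mathcal E_r=\big\{\rho\in K^N:\ \rho_1=0,\ \tilde X^\top\rho=0,\ \rho^\top(\beta\odot\tilde Xy)=0\ \text{ for all }\beta\in\ker T_j\big\}.
$$

To count these conditions, suppose $\beta\odot\tilde Xy=\tilde Xy'$ for some $\beta\in\ker T_j$. Write $y=(w,b)$ and $y'=(w',b')$. Use (13) with $D=\partial$, together with the derivative of $r^\top\tilde X=0$. This gives
$$
\sum_ir_i(\beta_iw-w')^\top\partial x_i=0
$$
for every $\partial$, so $\beta_iw=w'$ for all $i$. If $w\ne0$, then $\beta$ is a multiple of $\mathbf 1$. If $w=0$, then $w'=0$ and $b\beta=b'\mathbf 1$ with $b\neq0$, which gives the same conclusion.

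Let $\chi=1$ if $\mathbf 1\in B_j$, and $\chi=0$ otherwise. The vectors $\beta\odot\tilde Xy$ thus span at least $n_j-\tau-\chi$ dimensions modulo the column space of $\tilde X$. The condition $\rho_1=0$ is independent of the others, because $r$ satisfies the others and $r_1=1$. Therefore
$$
\dim\mathcal E_r\le N-d-2-n_j+\tau+\chi. \tag{14}
$$

**Step 4: Comparison.** We have $\mathcal E\subseteq\mathcal E_r\times\mathcal E_v$. By (11) and (14), this product has dimension at most
$$
(j-1)(d+1)+\tau-1+\chi .
$$
Comparison with (9) forces $\chi=1$ and $\mathcal E=\mathcal E_r\times\mathcal E_v$.

Since $\mathbf 1\in B_j$, every identity (10) has $p(i)=j$ and $\varepsilon_i=1$. A shift of the bias $b_j$ alone therefore belongs to $\mathcal E_v$. So there is an admissible $D$ with $Dr=0$ and $Dz_{ij}=1$ for all $i$.

Let $h(t)=t\psi'(t)-\psi(t)=t^2\phi(t)$. By (8), $\sum_ir_ih(z_{ij})=0$. Every derivative of $h$ is a polynomial times $\phi$, so $D$ obeys the chain rule for it. Applying $D$ repeatedly gives $\sum_ir_ih^{(n)}(z_{ij})=0$ for all $n$. As $h$ is entire,
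$$
\sum_ir_ih(z_{ij}+t)=0\qquad\text{for all }t\in\mathbb R,
$$
at every point of $O$.

Distinct translates of $h$ are linearly independent, as the Fourier transform shows. On a dense subset of $O$, distinct functions $z_{ij}$ take distinct values. Hence $r$ sums to zero over each set of equal entries of $z_j$. It follows that
$$
0=\sum_ir_i\,\partial z_{ij}=\sum_ir_i\,w_j^\top\partial x_i
$$
for every $\partial$, where we used $r^\top\tilde X=0$. Thus $r_iw_j=0$ for all $i$, a contradiction. ∎

## E Proofs for Sections 5 and 6

**Proof of Corollary 1.** If $\Delta(\theta)\ne0$, the $m$ neurons form a regular family. Also, $\nabla_XF$ is block diagonal with invertible blocks $\theta_L\prod_\ell(I+\nabla_u\varphi_\ell)$. Theorem 1 gives $\mu_{\rm low}>0$.

We use the Łojasiewicz inequality (Bierstone and Milman, 1988, Section 6). If $f$ and $g$ are analytic near a closed ball and $g$ vanishes wherever $f$ does, then $|f|\ge C|g|^p$ on the ball for some $C,p>0$. Apply it to $f=\det(\nabla_\theta F\nabla_\theta F^\top)$ and $g=\Delta$. On a ball, $\mu_{\rm low}$ is at least a constant times $f$, which proves the inequality. ∎

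**Proof of Proposition 2.** If $N$ is odd, give one sample the weight $r_i=0$ and discard it. We may therefore assume $N=2n\ge2k+d+3$.

For each $l\le k$, the functions $t,\psi'(t),\dots,\psi'(kt),t\psi''(lt)$ are linearly independent. So are $1,\psi(t),\dots,\psi(kt)$. Both facts follow by differentiating and comparing polynomial multiples of Gaussians.

For generic $t\in\mathbb R^n$, all maximal minors of the corresponding evaluation matrices are nonzero, and $\psi''(jt)$ has no zero entry. Since $n\ge k+2$, there is $\rho\in\mathbb R^n$ with no zero entry such that
$$
\rho\perp t,\qquad\rho\perp\psi'(jt),\qquad\rho\not\perp t\odot\psi''(jt)\qquad(j\le k).
$$
Put $s=(t,-t)$, $r=(\rho,-\rho)$ and $z_j=js$. By these conditions and parity, $r$ is orthogonal to $\mathbf 1$, $s$, $\psi(z_j)$, $\psi'(z_j)$ and $s\odot\psi'(z_j)$.

Let $P$ be the orthogonal complement of $r$ and the vectors $r\odot\psi'(z_j)$. It contains $\mathbf 1$ and $s$ and has codimension at most $k+1$. The quadratic form
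$$
Q_j(\xi)=\sum_ir_i\psi''(z_{ij})\xi_i^2
$$
is nondegenerate on $\mathbb R^N$, so its restriction to $P$ has rank at least $N-2k-2\ge d+1$. It is also nondegenerate on $\operatorname{span}(\mathbf 1,s)$, where its matrix has zero diagonal and nonzero off-diagonal entries.

Choose $\xi_2,\dots,\xi_d\in P$ generically, and set $X=[s,\xi_2,\dots,\xi_d]$ and $v_j=(je_1,0)$. Then (8) holds, and each $Q_j$ is nondegenerate on the column space of $\tilde X$. Since $\dim P\ge k+d+2$, the matrix $[\tilde X,\psi(z_1),\dots,\psi(z_k)]$ has full column rank.

At this solution, the first two groups of equations in (8) have surjective derivative in $r$ and zero derivative in the $v_j$. The third group has invertible derivative in the $v_j$. The implicit function theorem therefore gives a nearby solution for every nearby $X$. Choosing all $\alpha_j\ne0$ and applying Lemma 2 completes the proof. ∎

**Proof of Corollary 3.** Write $\mathcal L_k=\mathcal L(\theta^k)$, and let $\theta^*$ be the accumulation point. By (3), $\nabla\mathcal L(\theta^k)\to0$, so $\theta^*$ is stationary. Since $\mu_{\rm low}(\theta^*,X)>0$, we have $\mathcal L(\theta^*)=0$ and $\mathcal L_k\to0$.

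By continuity, $\|\nabla\mathcal L\|^2\ge C\mathcal L$ on a ball around $\theta^*$ for some $C>0$. While $\theta^k$ is in this ball, (3) gives
$$
\mathcal L_{k+1}\le\Big(1-\frac{C\delta\eta}2\Big)\mathcal L_k,\qquad \|\theta^{k+1}-\theta^k\|\le\frac4{\delta\sqrt C}\Big(\sqrt{\mathcal L_k}-\sqrt{\mathcal L_{k+1}}\Big).
$$
Start from an iterate close to $\theta^*$ with small loss. The second inequality keeps all later iterates in the ball and gives the trajectory finite length, so it converges to $\theta^*$. The first inequality gives geometric decay. ∎
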